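# How Many Sorted Lists? The Disorder Dimension as an Exact Storage Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the combinatorial framework of Goyal, Lifshits and Schütze, a set of $n$ points is described by $n$ sorted lists, one per point. We ask how many lists are really needed if, for every $k$, the $k$ nearest neighbors of every point must lie in an interval of length $O(k)$ of some list.

For sets of disorder at most $D$, where $D>2$, the worst-case answer is exactly $\lfloor d\rfloor+1$, where $d=1+\log_2D$ is the disorder dimension. More generally, store the points in an array, with repetitions, so that each such neighborhood is covered by $t$ intervals of length $O(k)$. An array of length $(\lfloor d/t\rfloor+1)n$ always suffices, and the coefficient of $n$ cannot be lowered by any fixed amount. The constant in $O(k)$ may depend on $D$ and $t$, but not on $n$.

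The upper bound combines known tools from metric dimension theory. The main contribution is the lower bound, which holds for arbitrary arrays. It also applies to cube queries on grids, where it extends bounds known for special classes of space-filling curves.

**Categories and Subject Descriptors:** E.1 [Data Structures]; H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Disorder inequality, disorder dimension, nearest neighbors, data layout, lower bounds

## 1. INTRODUCTION

**Challenge.** Goyal, Lifshits and Schütze [7] replace distances by ranks and measure a database by its disorder constant $D$. They offer two interpretations of this number. It should express the distance of the database from a total order, and $1+\log D$ should behave as a dimension. The evidence they give is the line for the first interpretation and the integer grid for the second. Later search algorithms [14, 16] have costs polynomial in $D$, and do not single out this formula for the dimension.

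The first interpretation suggests a question. The Ranwalk algorithm of [7] stores a sorted list for every point. On a line, one sorted array replaces all these lists, because the nearest neighbors of any point are contiguous in it. *How many total orders are needed to replace the lists of a set of disorder $D$?* The answer turns out to justify the second interpretation exactly.

**Layout approach.** We write the points into one array, allowing repetitions. The *redundancy* is the length of the array divided by $n$. To retrieve the $k$ nearest neighbors of a database point, we may read $t$ intervals, each of length at most $Ck$. We call $t$ the number of *seeks* and $C$ the *overhead*. Concatenating $m$ sorted lists gives redundancy $m$, but a general array may also repeat only selected points.

**Results.** Let $D>2$, $d=1+\log D$ and $t\ge1$. Theorems 1 and 2 together give the following.

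> *The least redundancy with which all sets of disorder at most $D$ can be laid out, with $t$ seeks and overhead independent of $n$, is exactly $\lfloor d/t\rfloor+1$.*

Thus $m$ copies and $t$ seeks suffice if and only if $mt>d$. With one seek we need $\lfloor\log D\rfloor+2$ lists, and with one list we need that many seeks.

Below the threshold the overhead is unbounded, although the growth we prove can be slow. If $mt\le d$ and every point is stored at most $m$ times, the overhead is at least a power of $\log n$ in the worst case. It is at least a power of $n$ if moreover $mt\le d-1$. If $mt\le d$ and we assume only that the redundancy is at most $m+1-\varepsilon$, it is at least a power of $\log\log n$.

The lower bound comes from a theorem about cubes in the $h$-dimensional grid, $h\ge2$. One special case is that *every* ordering of the grid needs $h+1$ seeks for bounded overhead. Asano et al. [2] and Haverkort [8] proved this for classes of recursively defined orders in dimensions two and three.

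**Outline.** Section 2 defines layouts and relates disorder to geometry. Section 3 constructs the lists, and Section 4 proves the lower bound. Section 5 discusses earlier work and open problems.

## 2. LAYOUTS AND THE DISORDER INEQUALITY

Let $S$ be a set of $n\ge2$ points. Every $x\in S$ sorts the other points by decreasing similarity, with ties broken in a fixed way. We write $\mathrm{rank}_x(y)$ for the position of $y$ in this list, and put $\mathrm{rank}_x(x)=0$. Let $\mathrm{Top}_k(x)=\{y:\mathrm{rank}_x(y)\le k\}$. The similarity need not be symmetric. Logarithms are binary.

**DEFINITION 1.** *(disorder [7]) The set $S$ has disorder at most $D$ if for all $x,y,z\in S$,*
$$\mathrm{rank}_y(x)\le D(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)).\tag{1}$$
*Necessarily $D\ge1$. We put $d=1+\log D$.*

**DEFINITION 2.** *(layout) A layout of $S$ with $t$ seeks and overhead $C$ is an array of points of $S$ with the following property. For every $x\in S$ and $1\le k<n$, there are at most $t$ intervals of the array, each of length at most $Ck$, that together contain every point of $\mathrm{Top}_k(x)$.*

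The intervals may also contain other points, and we do not charge for locating them.

We need two links with geometry. The first says that the $d$-th root of the rank is nearly a metric. We write $B(x,r)$ for a closed ball.

**LEMMA 1.** *If $S$ has disorder at most $D$, then it carries a metric $\delta$ with*
$$\tfrac14\,\mathrm{rank}_x(y)^{1/d}\le\delta(x,y)\le2\,\mathrm{rank}_x(y)^{1/d}.\tag{2}$$
*For $r,\Lambda\ge1$, a ball of radius $\Lambda r$ contains at most $(28\Lambda)^d$ points at pairwise distances greater than $r$.*

PROOF. Put $u(x,y)=\max(\mathrm{rank}_x(y),\mathrm{rank}_y(x))^{1/d}$. Since $2D=2^d$, inequality (1) gives $u(x,y)\le2\max(u(x,z),u(z,y))$. Frink's lemma [6] states that a nonnegative symmetric function with this property, vanishing exactly on the diagonal, satisfies $u/4\le\delta\le u$ for some metric $\delta$. Taking $z=x$ in (1) gives $\mathrm{rank}_y(x)\le D\,\mathrm{rank}_x(y)$, and (2) follows.

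By (2),
$$\min(n,(r/2)^d)\le|B(x,r)|\le1+(4r)^d.$$
Take two or more points as in the second claim. Their balls of radius $r/2$ are disjoint, so each has at least $(r/4)^d$ points. They lie in a ball of radius $3\Lambda r/2$, which has at most $(7\Lambda r)^d$ points. □

The second link supplies the hard examples. The grid estimate in [7] concerns large distances in an infinite lattice. We need finite sets that satisfy (1) for all triples, with the right constant.

Let $h\ge2$, let $N\ge8$ be a power of two, and put $A=(2N)^h$. Define
$$S_{h,N}=\mathbb Z_{AN}\times\mathbb Z_N^{h-1},\qquad\|(u,v)\|=|u|+A|v|.$$
Here $|u|$ is the cyclic distance from zero, and $|v|$ is the sum of these distances over the coordinates of $v$. Each $x$ sorts the points $y$ by increasing $\|y-x\|$, breaking ties arbitrarily.

**LEMMA 2.** *The disorder of $S_{h,N}$ is at most $2^{h-1}$ if $h\ge3$, and at most $2+2/N$ if $h=2$.*

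PROOF. Represent $\mathbb Z_N^{h-1}$ by $R=\{-N/2+1,\dots,N/2\}^{h-1}$, and put
$$g(s)=\min(\max(2s,0),AN),\qquad\mu(s)=\sum_{v\in R}g(s-A|v|).$$
The function $g$ is nondecreasing and subadditive on $\mathbb R$. For an integer $s$, the numbers of $u\in\mathbb Z_{AN}$ with $|u|<s$ and with $|u|\le s$ are both within 1 of $g(s)$. Hence
$$|\mathrm{rank}_x(y)-\mu(\|y-x\|)|\le N^{h-1}.\tag{3}$$

Fix $x,y,z$. Let $s\ge s'$ be the distances from $z$ to the other two points, and put $\Sigma=\mathrm{rank}_z(x)+\mathrm{rank}_z(y)$. If $s<A/2$, only one copy of $\mathbb Z_{AN}$ is involved, and $\mathrm{rank}_y(x)\le2(s+s')\le2\Sigma$. So assume $s\ge A/2$.

For $v\in\mathbb Z^{h-1}$ let $v^-=\lfloor v/2\rfloor$ and $v^+=\lceil v/2\rceil$, coordinatewise. Then $|v|=|v^-|+|v^+|$. Both maps send $R$ into $R$ and are $2^{h-1}$-to-one on $\mathbb Z^{h-1}$. Therefore
$$\mu(s+s')\le\sum_{v\in R}\big(g(s-A|v^-|)+g(s'-A|v^+|)\big)\le2^{h-1}(\mu(s)+\mu(s')).\tag{4}$$
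For $h=2$, (3) and (4) give $\mathrm{rank}_y(x)\le2\Sigma+5N$. This suffices because $\Sigma\ge A-N\ge3N^2$.

For $h\ge3$ we show that (4) has slack at least $A$. Put $a=\min(\lfloor s/A-1/2\rfloor,N/4)$ and $v=(2a+1,1,0,\dots,0)$, so that $|v^-|=a$ and $|v^+|=a+2$.

- If $a=N/4$, then $v\notin R$ but $v^-\in R$. The second inequality has slack at least $g(s-Aa)\ge A$.
- Otherwise $v\in R$, $A/2\le s-Aa<3A/2$, and $s'-A(a+2)<-A/2$. The term of $v$ gives slack at least $A$ in the first inequality.

Consequently $\mathrm{rank}_y(x)\le2^{h-1}\Sigma+(2^h+1)N^{h-1}-A\le2^{h-1}\Sigma$. □

## 3. FEW LISTS FOR SETS WITH SMALL DISORDER

The idea is to prepare, at every scale, $m$ partitions such that each ball meets at most $t$ parts of one of them. Nesting the partitions across scales gives $m$ trees, and the lists are their leaf orders. Lemma 3 below supplies the partitions and a constant $L$.

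**List construction**

1. Take the metric $\delta$ of Lemma 1, and put $r_j=(4L)^j$.
2. For $j=1,2,\dots$, until $r_j\ge4n^{1/d}$, take the partitions $\mathcal Q_{1,j},\dots,\mathcal Q_{m,j}$ of Lemma 3 with $r=r_j$.
3. Let $\mathcal H_{i,0}$ consist of singletons. To obtain $\mathcal H_{i,j}$, choose a leader in each part of $\mathcal H_{i,j-1}$, and merge parts whose leaders share a part of $\mathcal Q_{i,j}$.
4. For $i=1,\dots,m$, list $S$ so that every part of every $\mathcal H_{i,j}$ is an interval.

**THEOREM 1.** *Let $S$ have disorder at most $D$, and let $m,t$ be positive integers with $q=mt>d$. Then $S$ has a layout consisting of $m$ permutations, with $t$ seeks and overhead $2^{O(d^2q/(q-d))}$.*

PROOF. Put $K=\lfloor448^{d(q+1)/(q-d)}\rfloor+1$ and $L=32K$. The following lemma is a finite version of the argument of Le Donne and Rajala [13].

**LEMMA 3.** *For every $r\ge1$ there are $m$ partitions of $S$, with parts of diameter at most $Lr$, such that every ball of radius $r$ meets at most $t$ parts of one of them.*

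PROOF. Put $R=8Kr$. Let $X_0$ and $Y$ be maximal sets with pairwise distances greater than $r$ and $R$, respectively. We construct partitions $\Pi_1,\dots,\Pi_q$ and sets $X_0\supseteq\dots\supseteq X_q$. Let $\nu_i$ be the largest number of points of $X_i$ in a ball of radius $2R$. Lemma 1 gives $\nu_0\le(448K)^d$.

At step $i$, split each annulus $B(y,2R)\setminus B(y,R)$, $y\in Y$, into $K$ shells of width $8r$. Select one containing at most $\nu_{i-1}/K$ points of $X_{i-1}$, and let $R_y$ be its middle radius. Define $\Pi_i$ by assigning each point to the first ball $B(y,R_y)$ that contains it. The parts have diameter at most $4R=Lr$.

Let $X_i$ consist of the points of $X_{i-1}$ that lie in a selected shell. If $x$ lies in no selected shell, each $B(y,R_y)$ either contains $B(x,4r)$ or misses it. Then $B(x,4r)$ lies in one part of $\Pi_i$.

A ball of radius $2R$ meets at most $112^d$ selected shells, by Lemma 1. So $\nu_i\le112^d\nu_{i-1}/K$, and
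$$\nu_q\le448^{d(q+1)}K^{d-q}<1.$$
Thus $X_q$ is empty. Every point is within $r$ of $X_0$, so every ball of radius $3r$ lies in a part of some $\Pi_i$.

Divide the $q$ partitions into $m$ groups of $t$. Each group defines one new partition, as follows. Label $x$ by the first $\Pi_i$ in the group that has a part containing $B(x,2r)$, together with that part. Points with equal labels form a part, and unlabeled points are singletons.

Given $z$, take a group in which some part contains $B(z,3r)$. All points of $B(z,r)$ are then labeled. Two of them that use the same $\Pi_i$ have the same label, because they are within $2r$ of each other. So at most $t$ labels occur. □

We return to the theorem. By induction, the parts of $\mathcal H_{i,j}$ have diameter at most $2Lr_j$. Indeed, the previous parts have diameter at most $2Lr_{j-1}=r_j/2$, so the new ones have diameter at most $Lr_j+r_j$.

Given $x$ and $k$, take the least $j$ with $r_j\ge4k^{1/d}$. Then $r_j\le16Lk^{1/d}$, and $\mathrm{Top}_k(x)\subseteq B(x,r_j/2)$ by (2). Choose $i$ so that $B(x,r_j)$ meets at most $t$ parts of $\mathcal Q_{i,j}$. Every part of $\mathcal H_{i,j-1}$ that meets $\mathrm{Top}_k(x)$ has its leader in $B(x,r_j)$. Hence $\mathrm{Top}_k(x)$ meets at most $t$ parts of $\mathcal H_{i,j}$. Each is an interval of length at most $1+(8Lr_j)^d\le(129L^2)^dk$. □

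**Discussion.** For $t=1$, the set $\mathrm{Top}_k(x)$ lies within $Ck$ positions of $x$ in one of the lists. The $m$ windows around $x$ therefore form a superset of size $O(mCk)$. A walk such as Ranwalk can sample or scan this superset using only the permutations and their inverses. The constant $C$ is large, and we claim no improvement in query time.

## 4. THE LOWER BOUND

**THEOREM 2.** *Let $D>2$ and $h=\lfloor d\rfloor$, and let $m,t$ be positive integers with $mt\le d$. There are $\gamma=\gamma(h)>0$ and arbitrarily large sets of disorder at most $D$ on which every layout with $t$ seeks and overhead $C$ satisfies the following.*

*(a) If each point occurs at most $m$ times, then $C=\Omega((\log n)^\gamma)$.*

*(b) If in addition $mt<h$, then $C=\Omega(n^{1/(2h(h+2))})$.*

*(c) If the redundancy is at most $m+1-\varepsilon$, for a fixed $\varepsilon>0$, then $C=\Omega((\log\log n)^\gamma)$.*

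The formula $\lfloor d/t\rfloor+1$ follows from Theorem 1 and part (c) with $m=\lfloor d/t\rfloor$. When $t>d$, it is enough to note that redundancy is always at least 1.

We derive Theorem 2 from a statement about grids. Write $[N]=\{0,\dots,N-1\}$, where $N\ge2$ is a power of two. Elements of $[N]^h$ are *sites*, and distances between sites are in the maximum norm. A *cube of side $s$* is a translate of $[s]^h$ inside $[N]^h$. Implicit constants depend only on $h$, and in (c) also on $\varepsilon$.

**DEFINITION 3.** *(frame) An $(N,V)$-frame is a family of disjoint sets $P_x$, $x\in[N]^h$, each with $V\ge1$ points. Put $P_Q=\bigcup_{x\in Q}P_x$. An array serves the frame with parameters $(m,t,C)$, where $C\ge1$, if:*

- *every point of the frame occurs at most $m$ times;*
- *for every cube $Q$ of side $s$, the set $P_Q$ is covered by at most $t$ intervals of length at most $CVs^h$.*

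*We fix one such cover for each $Q$ and call it standard. The array may contain other entries as well.*

**THEOREM 3.** *Let $h\ge2$, and let an array serve an $(N,V)$-frame with parameters $(m,t,C)$.*

*(i) If $mt<h$, then $N=O(C^{h+2})$.*

*(ii) If $mt\le h$, then $C=\Omega((\log N)^\gamma)$ for some $\gamma=\gamma(h)>0$.*

The plan is to cut the array at random into pieces. Topology should force some very small cube to need more than $t$ pieces, while its short standard cover is unlikely to be cut.

There are two obstacles. A piece with few points may still stretch across the whole grid, which Section 4.2 deals with. When $mt=h$, there are too many small cubes for a union bound, which Section 4.3 deals with. We assume $mt\le h$ throughout.

### 4.1 A covering lemma

We use Lebesgue's covering theorem [11]: if finitely many closed sets cover a solid $p$-dimensional cube and none meets two opposite faces, then some point belongs to $p+1$ of them.

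**LEMMA 4.** *Let $p\ge mt$. Suppose each site of $[N]^p$ has at most $m$ labels. Suppose that for each cube $c$ of side 2 there is a set $T(c)$ of at most $t$ labels that includes a label of every site of $c$. Then for some label, the sites having it take all $N$ values in some coordinate.*

PROOF. Regard each $c$ as a solid unit cube in $[0,N-1]^p$. Choose continuous functions $\psi_c\ge0$ with sum 1, where $\psi_c$ vanishes at distance at least $1/3$ from $c$. For a label $I$ put $f_I=\sum_{c:\,I\in T(c)}\psi_c$. Let $F_I$ be the closed set of points $z$ that satisfy $f_I(z)\ge1/m$ and are within $1/2$ of a site labeled $I$.

Since $\sum_If_I\le t$, each point lies in at most $mt\le p$ of these sets.

The sets also cover the solid cube. Given $z$, take a site $x$ within $1/2$ of it. If $\psi_c(z)>0$, then $x$ is at distance less than 1 from $c$, so it is a vertex of $c$. The values $f_I(z)$ over the labels of $x$ therefore sum to at least 1, and one of them is at least $1/m$.

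If the conclusion fails, each $F_I$ misses, for every coordinate $i$, some hyperplane $z_i=v$ with $v\in[N]$. These hyperplanes split $F_I$ into disjoint closed sets, none meeting two opposite faces. This contradicts Lebesgue's theorem. □

### 4.2 Random cuts

A *gap* is a pair of consecutive positions in the array. An interval contains a gap if it contains both positions.

A *random $W$-cutting* divides the gaps into consecutive blocks of size $W$ and cuts one uniformly random gap in each block, independently. We pad the array so that all blocks are full and there are at least two. A given gap is cut with probability $1/W$, and two distinct gaps are both cut with probability at most $1/W^2$.

The resulting intervals are *pieces*. A cube $Q$ is *torn* if $P_Q$ cannot be covered by $t$ pieces.

**LEMMA 5.** *There is $a=a(h)\ge4$ with the following property. Suppose $N\ge2aC\log^2N$. Let $J$ be the largest integer with $2^J\le N/(aC\log^2N)$, and put $W=V2^{Jh}$. For each $p$ with $mt\le p\le h$, with probability at least $1/2$ a random $W$-cutting tears a cube of side 4 that meets the slice $[N]^p\times\{0\}^{h-p}$.*

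PROOF. We give every site a nearby representative point. Representatives are sparse, except near the cuts. We then show that each piece represents too small a region to satisfy Lemma 4.

*Representatives.* A *cell of level $j$* is a dyadic cube of side $2^j$. It holds $V_j=V2^{jh}$ points. For each $j\le J+1$, join two points of the frame if they have occurrences at most $V_j/(4m)$ positions apart. This graph has maximum degree at most $V_j/2$.

Haxell's theorem [9] says that if the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, then some independent set contains one vertex of each class. So we can choose one *representative* in each cell, in such a way that
$$\text{an interval of length }\ell\text{ contains at most }1+4m\ell/V_j\text{ distinct representatives of level }j.\tag{5}$$

*Tests.* A *test of level $j\le J$* is the set of level-$j$ cells met by some cube of side 2. Its *points* are the representatives of these cells and of their parents. The parents lie in a cube of side $2^{j+2}$. Fix such a cube, and keep those intervals of its standard cover that contain a point of the test. These are the *intervals of the test*. There are at most $t$, each of length $O(CV_j)$.

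All this is fixed before cutting. A test is *broken* if one of its intervals contains a cut gap.

*Levels of sites.* Let $\ell(x)$ be the least $j\in\{0,\dots,J-1\}$ such that $x$ is within $2^j$ of a cell of a broken test of level at most $j+1$. Put $\ell(x)=J$ if there is no such $j$. Let $\varphi(x)$ be the representative of the cell of level $\ell(x)$ that contains $x$.

Since $2^j+1\le2^{j+1}$, sites at distance 1 have levels differing by at most 1. Consider a cube $c$ of side 2, and let $j$ be the least level of its sites. Then $\varphi(c)$ consists of points of the level-$j$ test of $c$.

- If $j\ge1$, this test is not broken, since otherwise the sites of $c$ would have level at most $j-1$. So $t$ pieces cover $\varphi(c)$.
- If $j=0$, then $\varphi(c)\subseteq P_Q$ for a cube $Q\supseteq c$ of side 4. So $t$ pieces cover $\varphi(c)$ unless $Q$ is torn.

Label each site $x$ by the pieces in which $\varphi(x)$ occurs. If no cube of side 4 meeting the slice is torn, Lemma 4 applies to the slice. It shows that
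$$\text{the sites labeled by some one piece take all }N\text{ values in some coordinate.}\tag{6}$$
It remains to show that (6) has probability at most $1/2$.

*Counting used cells.* Call a level-$j$ cell *used* if it contains a site of level $j$. For a cell $e$ of level $j<J$, consider the tests of levels $i\le j+1$ that have a cell within $2^j$ of $e$. Let $G(e)$ be the set of gaps in their intervals. If $e$ is used, then $G(e)$ contains a cut gap.

There are $O(2^{(j-i)h})$ such tests of level $i$, each contributing $O(CV_i)$ gaps. Hence
$$|G(e)|=O(CV_j\log N).$$

Conversely, a gap $g$ belongs to $G(e)$ for only $O(C\log N)$ cells $e$ of level $j$. Indeed, suppose a test of level $i$ puts $g$ into $G(e)$. Then a representative of level $i$ or $i+1$ occurs within $O(CV_i)$ positions of $g$, and its cell is within $O(2^j)$ of $e$. By (5) there are $O(C)$ such representatives for each $i$, and each accounts for $O(1)$ cells $e$.

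Call the interval spanned by two consecutive blocks a *stretch*. Every piece lies in a stretch. By (5), a stretch contains $O(W/V_j)$ representatives of level $j\le J$.

Fix a stretch and a level $j<J$. Let $X$ count the pairs $(e,g)$ where $e$ has level $j$, its representative occurs in the stretch, and $g\in G(e)$ is cut. By the preceding estimates there is $H=O(C\log N)$ such that $\mathbb EX\le H$ and $X$ is a sum of independent variables in $[0,H]$, one for each block. Using $\exp(y)\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(X/H)\le\exp(2)$. So
$$\Pr[X>bH]\le\exp(2-b).$$

There are $O(N^h)$ representatives in all, so only $O(N^h)$ pairs of a level and a stretch matter. Take $b=O(\log N)$ large enough. With probability at least $1/2$, every piece contains the representatives of only $O(C\log^2N)$ used cells of each level $j<J$. For level $J$ this follows directly from (5).

In that event, the sites labeled by any one piece take at most
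$$\sum_{j\le J}2^j\cdot O(C\log^2N)=O(N/a)$$
values in each coordinate. For large $a$ this rules out (6). □

PROOF OF THEOREM 3(i). If $N<2aC\log^2N$, the claim is immediate. Otherwise apply Lemma 5 with $p=h-1$, and note that
$$W>V\left(\frac N{2aC\log^2N}\right)^h.\tag{7}$$
At most $N^{h-1}$ cubes of side 4 meet the slice. Each is torn with probability $O(CV/W)$, since its standard cover must be cut. Hence $N=O(C^{h+1}\log^{2h}N)$, which implies $N=O(C^{h+2})$. □

### 4.3 Critical gaps

We now show that most cubes of side 4 survive any single cut. Put $\lambda=3CVN^{h/2}$. Call a cube *small* if its side is at most $\sqrt N$. Its standard intervals then have length at most $\lambda/3$.

A gap is *critical* for a small cube $Q$ if every cover of $P_Q$ by at most $t$ intervals of length at most $\lambda$ has an interval containing that gap. We use three facts.

1. A gap critical for $Q$ lies in a standard interval of $Q$.
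2. It is critical for every small cube containing $Q$.
3. Two gaps critical for $Q$, at distance at most $\lambda/3$, lie in a common standard interval of $Q$.

The first two are immediate. If the third fails, replace two standard intervals containing the gaps by the shortest interval containing both. This gives a cover by at most $t-1$ intervals of length at most $\lambda$. Let $g$ be one of the two gaps. Replace all intervals containing $g$ by their longest part to the left of $g$ and their longest part to the right. The new cover has at most $t$ intervals and avoids $g$, a contradiction.

**LEMMA 6.** *There is a power of two $L\le(2C)^{O(1)}$ such that whenever a small cube is split into $L^h$ equal subcubes, one of them has no critical gap.*

PROOF. Let $K\ge2$ be the least power of two that exceeds the bound on $N$ in Theorem 3(i) for overhead $2C$. Let $M$ be the least power of two with $M\ge a'CK^h$, where $a'=a'(h)$ is large. Put $L=M^t$.

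Suppose all $L^h$ subcubes of a small cube $B$ have critical gaps. We find a smaller frame that is served with one seek fewer.

Number the standard intervals of $B$. By Facts 1 and 2, we can color each subcube with the number of an interval containing one of its critical gaps. Start from $B$, and for $i=1,\dots,t$ split the current cube into $M^h$ equal parts. If every part contains color $i$, stop. Otherwise pass to a part without color $i$. The process must stop, since otherwise it ends at an uncolored subcube.

We obtain a cube $B'$, split into $M^h$ parts of some side $r$. Each part $Q$ has a critical gap $g(Q)$, and all these gaps lie in one interval of length at most $\lambda/3$. Put $U=Vr^h$.

Two adjacent parts lie in a small cube of side $2r$. By Facts 2 and 3, their gaps are within $2^hCU$ positions of each other. Any two parts are joined by at most $hM$ such steps, so all the gaps $g(Q)$ lie in an interval of length $O(MCU)$. Extend it by $\lceil CUK^h\rceil$ positions on each side, and call the result $Z$. Its length is still $O(MCU)$.

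Call a part *poor* if more than half of its $U$ points occur in $Z$. There are $O(MC)$ poor parts. Now split $B'$ into cubes of side $Kr$. Since $h\ge2$, their number is
$$(M/K)^h\ge M^2/K^h\ge a'MC.$$
For large $a'$, one of them contains no poor part. From each of its parts choose $\lceil U/2\rceil$ points that do not occur in $Z$. These points form a $(K,\lceil U/2\rceil)$-frame.

A cube of side $s$ in this frame comes from a small cube of side $sr$ in the original one. That cube has some $g(Q)$ as a critical gap, so one of its standard intervals lies inside $Z$. This interval contains no point of the new frame and can be dropped.

If $t=1$, no interval remains, which is absurd. Otherwise the new frame is served with parameters $(m,t-1,2C)$. Since $m(t-1)<h$, this contradicts the choice of $K$. □

PROOF OF THEOREM 3(ii). Put $\Lambda=2L$, and choose $b=b(h)$ with $\Lambda\le(2C)^b$. Let $\gamma=1/(2hb)$. Suppose that $N$ is large and $2C\le(\log N)^\gamma$. Then $\Lambda^h\le\sqrt{\log N}$.

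Call a site *bad* if it is the lowest corner of a cube of side 4 that has a critical gap. Consider a small cube of side $4\Lambda^i$, with $i\ge1$. By Lemma 6, one of its $L^h$ subcubes of side $8\Lambda^{i-1}$ has no critical gap. By Fact 2, the cube of side $4\Lambda^{i-1}$ at the lowest corner of this subcube has no bad site. So one of the $\Lambda^h$ equal subcubes of our cube is free of bad sites.

Let $T$ be the largest integer with $4\Lambda^T\le\sqrt N$, so that $T=\Omega(\log N/\log\log N)$. Partition the grid into cubes of side $4\Lambda^T$ and iterate the last observation. The fraction of bad sites is at most
$$\beta=(1-\Lambda^{-h})^T\le\exp\big(-\Omega(\sqrt{\log N}/\log\log N)\big).$$

Take the cutting of Lemma 5. A cube of side 4 with a critical gap is torn with probability $O(CV/W)$.

Now consider a cube of side 4 with no critical gap. For each gap $g$ in its standard cover, fix another cover, by at most $t$ intervals of length at most $\lambda$, that avoids $g$. If the cube is torn, then some such $g$ is cut, and so is a different gap in the cover fixed for $g$. This has probability $O(CV\lambda/W^2)$.

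The expected number of torn cubes of side 4 is therefore
$$O\left(\frac{CVN^h}W\right)\left(\beta+\frac\lambda W\right).$$
By (7), the first factor is $(\log N)^{O(1)}$, and $\lambda/W\le N^{-h/2}(\log N)^{O(1)}$. The expectation tends to zero, contradicting Lemma 5 with $p=h$. □

### 4.4 From frames to sets of small disorder

PROOF OF THEOREM 2. We have $h\ge2$ and $mt\le h$. For large $N$, Lemma 2 shows that $S_{h,N}$ has disorder at most $D$. It has $n=2^hN^{2h}$ points and is partitioned into an $(N,A)$-frame by
$$P_x=\{(Ax_1+i,x_2,\dots,x_h):0\le i<A\}.$$

If $Q$ has side $s$, any two points of $P_Q$ are within $hAs$ in the distance $\|\cdot\|$. A ball of this radius has at most $A(3hs)^h$ points. So $P_Q\subseteq\mathrm{Top}_k(y)$ for some $y$ and some $k\le A(3hs)^h$. A layout with overhead $C$ therefore provides the covers of Definition 3 with overhead $(3h)^hC$. Parts (a) and (b) follow from Theorem 3.

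For (c), call a point *rare* if it occurs at most $m$ times. The rare points have density at least $\alpha=\varepsilon/(m+1)$. Let $K$ be the largest power of two with $K^h\le\sqrt{\log N}$.

Start from the whole grid, and split the current cube into $K^h$ equal parts. Stop if the density of rare points in every part is at least half of their density in the current cube. Otherwise some part has density larger than the current one by a factor of at least $1+1/(2K^h)$, and we pass to it. This can happen only $O(K^h\log(1/\alpha))$ times. For large $N$, that is fewer than the $\lfloor\log N/\log K\rfloor$ available subdivisions, so the process stops.

Let $r$ be the side of the final parts. Choose $\lceil\alpha Ar^h/2\rceil$ rare points in each. They form a frame of side $K$, served with parameters $(m,t,2(3h)^hC/\alpha)$. Theorem 3(ii) gives $C=\Omega((\log K)^\gamma)=\Omega((\log\log n)^\gamma)$. □

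## 5. RELATED WORK AND OPEN PROBLEMS

**Related work.** Lifshits and Zhang [14] and Tschopp and Diggavi [16] gave indexes of near-linear size for sets of bounded disorder. Their main measure is the number of comparisons, and they do not ask for neighborhoods to be contiguous. The terms redundancy and overhead come from indexability theory [10], which studies blocks of a fixed size.

Theorem 1 assembles known ideas. The metrization is Frink's [6], with the exponent used by Paluszyński and Stempak [15]. Le Donne and Rajala [13] proved that the Nagata dimension is at most the Assouad dimension, and Lang and Schlichenmaier [12] passed from such covers to trees. Our observation is that the resulting exponent is precisely the disorder dimension.

Using several orders goes back at least to Chan's $h+1$ shifted quadtrees in even dimension $h$ [3]. The idea led to locality-sensitive orderings [4]. For metrics of doubling dimension $\kappa$, Filtser [5] obtains $O(\kappa\log^2\kappa)$ orderings with stretch $O(\kappa)$. Those orderings control distances for pairs of points, whereas our intervals must contain whole neighborhoods and are constrained only in length.

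The closest lower bounds we know concern space-filling curves, with one copy of each point. Asano et al. [2] showed that three seeks are optimal among orders of the recursive subdivision of a square into quadrants. Haverkort [8] constructed recursive tilings that need only $h+1$ tiles per query, and showed that no recursive tiling needs fewer. When consecutive tiles may share a seek, he proved this bound for simply connected tiles in the plane and for convex polyhedral tiles in three dimensions. Theorem 3 with $V=1$ needs no recursion or condition on shapes, holds for every $h\ge2$, and allows repetitions.

The use of fractional weights in Lemma 4 was suggested by the work of Aharoni, Holzman and Jiang on fractional matchings [1]. The choice of levels in Lemma 5 imitates a Whitney decomposition.

**Next steps.**

*Very small disorder.* Theorem 2 assumes $D>2$. For $D<2$, Theorem 1 gives two lists with one seek. For which $D$ does one list suffice? Are three needed at $D=2$?

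*The overhead at the threshold.* For $mt=h$, is the best overhead on the $h$-dimensional grid polylogarithmic?

*The overhead above the threshold.* With $mt\ge2d$, Theorem 1 gives overhead $D^{O(\log D)}$. What is the best dependence on $D$, $m$ and $t$?
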